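\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{Reflected advanced mean-field BSDEs with a nondecreasing barrier:\\ a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Agram, Bachouch, \O ksendal and Proske on existence and uniqueness for reflected advanced mean-field backward stochastic differential equations (AMBSDEs). As in their work, the filtration is Brownian, the driver is Lipschitz, and the barrier is square integrable, c\`adl\`ag and nondecreasing. The terminal value is square integrable and lies above the barrier. Laws are compared in the Gaussian-weighted Fourier norm that their proof uses. In this setting:
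\begin{itemize}
\item we obtain the reflecting process by minimizing a convex quadratic functional, with no Snell envelope, Doob--Meyer decomposition, comparison theorem or monotone limit theorem;
\item we find that this process has a density, bounded by the negative part of the driver; and
\item we recover the optimal stopping representation as a corollary.
\end{itemize}
\end{abstract}

\section{Introduction}

Fix $T,\delta>0$. Let $B$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb{P})$, and let $\mathbb{F}=(\cF_t)_{t\ge0}$ be its augmented filtration. The advanced segment of a process $X$ is $X^t=\{X(t+r)\}_{r\in[0,\delta]}$. We consider two topics.

\begin{itemize}
\item \emph{Topic 1: Existence and uniqueness.}

Given a driver $F$, a terminal value $R$ and a barrier $S$, we seek $(Y,Z,K)$, with $K$ nondecreasing, such that
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
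(i)& Y(t)=R+\int_t^TF\big(s,Y(s),Z(s),\E[Y^s|\cF_s],\E[Z^s|\cF_s],\cL(Y^s,Z^s)\big)ds\\[3pt]
&\qquad\quad+K(T)-K(t)-\int_t^TZ(s)dB(s);\quad 0\le t\le T,\\[3pt]
(ii)& Y(t)\ge S(t);\quad 0\le t\le T,\\[3pt]
(iii)& \int_0^T(Y(t)-S(t))dK^c(t)=0,\quad \Delta K(t)=-\Delta Y(t)\mathbf 1_{\{Y(t^-)=S(t^-)\}},\\[3pt]
(iv)& Y(t)=R,\ Z(t)=0;\quad t>T.
\end{array}\right.
\end{equation}
Here $K^c$ is the continuous part of $K$, and $\cL$ denotes the law. Theorem 3.1 of Agram \textit{et al} \cite{ABOP} states that \eqref{eq} has a unique solution when $F$ is Lipschitz and $S$ is nondecreasing. This is the theorem we prove. The maximum principles of \cite{ABOP} are not treated here.

\item \emph{Topic 2: Optimal stopping.}

Under the same assumptions, $Y$ is the value process of a stopping problem. We deduce this after solving \eqref{eq}.
\end{itemize}

The proof in \cite{ABOP} is a contraction estimate. It takes for granted that the reflected equation can be solved when the driver is a given process $f$, and the difficulty lies in that step. There are two standard ways to supply it.

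The first constructs a c\`adl\`ag Snell envelope, applies the Doob--Meyer decomposition with an $L^2$ bound, and derives $(iii)$ from optimal stopping theory; see Hamad\`ene \cite{H} and Quenez and Sulem \cite[Proposition 3.1]{QS}. The second penalizes from below. It needs uniform estimates, a comparison theorem and a passage to the limit, in which both $(ii)$ and $(iii)$ must be recovered; see El Karoui \textit{et al} \cite{EKPPQ} and Lepeltier and Xu \cite{LX}.

Those methods cover barriers that are not monotone, whereas we use the monotonicity assumed in \cite{ABOP}. It allows us to look for $dK=k\,dt$ with $0\le k\le f^-$, where $f^-=\max(-f,0)$. Among such $k$ which keep $Y$ above $S$, we minimize
\[
\E\Big[\int_0^T(Y(t)-S(t))k(t)dt\Big].
\]
The minimum is attained by convexity. It equals zero because the ordinary BSDE with driver $\max\{f,n(S-Y)\}$ gives a competitor of cost $O(1/n)$. We never need these competitors to converge.

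Besides basic It\^o calculus, martingale representation and Banach's fixed point theorem, we use one textbook fact \cite[Corollary 3.23]{Br}:
\begin{quote}
(M)\quad A continuous convex function on a nonempty, bounded, closed, convex subset of a Hilbert space attains its minimum.
\end{quote}

The ingredients come from the analytic theory of obstacle problems. The bound $k\le f^-$ is of the type due to Lewy and Stampacchia \cite{LS}; for barriers that are It\^o processes it appears in \cite[Section 4]{EKPPQ}. Our competitors are a stochastic version of the bounded penalties of \cite{LS} and of the feasible approximations of Ito and Kunisch \cite{IK}. That they respect the barrier is a resolvent invariance property in the spirit of Brezis and Stampacchia \cite{BS}. Minimizing the complementarity gap is classical in finite dimensions \cite{CPS}, and Barbu and Marinelli \cite{BM} use the convexity of the corresponding quadratic form for Markovian stopping problems. The final contraction is the usual one, as in Peng and Yang \cite{PY} and \cite{ABOP}. The contribution of this note is to combine these ideas into a short proof for \eqref{eq}.

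\medskip
\noindent Section 2 sets up the spaces and records two elementary inequalities.

\noindent Section 3 states and proves the theorem.

\noindent Section 4 derives the stopping representation.

\section{Measures, spaces and two inequalities}

For a finite signed measure $\mu$ on $\R^2$, put
\begin{equation}\label{norm}
\hat\mu(u)=\int_{\R^2}e^{-iu\cdot x}d\mu(x),\qquad
\|\mu\|_{\cM_0}^2=\int_{\R^2}|\hat\mu(u)|^2e^{-|u|^2}du .
\end{equation}
Let $\cM_0$ be the completion in this norm, and let $\cM_{0,\delta}=L^2([0,\delta];\cM_0)$. The law $\cL(Y^t,Z^t)$ is understood as the element $r\mapsto\cL(Y(t+r),Z(t+r))$ of $\cM_{0,\delta}$.

Two different weights occur in \cite{ABOP}. The Gaussian weight in \eqref{norm} is the one used in the proof of Lemma 2.5 there, on which their theorem rests. Their Definition 2.1 displays $(1+|u|)^{-2}$ instead. Remark \ref{weight} below shows that the theorem cannot be read with that weight.

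\begin{lemma}\label{law}
If $X,X'$ are square integrable $\R^2$-valued random variables, then
\[
\|\cL(X)-\cL(X')\|_{\cM_0}^2\le\pi\,\E[|X-X'|^2].
\]
\end{lemma}

\dproof We have $|\E[e^{-iu\cdot X}-e^{-iu\cdot X'}]|^2\le|u|^2\E[|X-X'|^2]$, and $\int_{\R^2}|u|^2e^{-|u|^2}du=\pi$. \fproof

\subsection{Spaces}

\begin{itemize}
\item $\mathbb{L}^2=L^2([0,\delta];\R)$.
\item $\mathcal S^2$ consists of the adapted c\`adl\`ag processes $X$ with $\E[\sup_{t\le T}X(t)^2]<\infty$.
\item $L^2$ is the Hilbert space of progressive processes that are square integrable for $dt\otimes d\mathbb P$ on $[0,T]\times\Omega$. Each of its elements has a predictable version. For $\beta\ge0$ we use
\[
\langle X,X'\rangle_\beta=\E\Big[\int_0^Te^{\beta t}X(t)X'(t)dt\Big].
\]
The norms $\|\cdot\|_\beta$ are all equivalent. On $L^2\times L^2$ we put $\|(y,z)\|_\beta^2=\|y\|_\beta^2+\|z\|_\beta^2$.
\item $\Xi$ consists of the $\mathbb F$-adapted, nondecreasing, c\`adl\`ag processes $K$ with $K(0)=0$.
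\end{itemize}

\begin{lemma}\label{energy}
Let $X\in\mathcal S^2$ and $\zeta\in L^2$. Let $V$ be a continuous adapted process whose total variation on $[0,T]$ is square integrable. If $X(t)=V(T)-V(t)-\int_t^T\zeta\,dB$ for all $t\le T$, then
\begin{equation}\label{en}
\beta\|X\|_\beta^2+\|\zeta\|_\beta^2\le2\,\E\Big[\int_0^Te^{\beta t}X(t)dV(t)\Big];\quad\beta\ge0.
\end{equation}
\end{lemma}

\dproof Since $X(T)=0$, the It\^o formula for $e^{\beta t}X(t)^2$ gives
\[
X(0)^2+\int_0^Te^{\beta t}(\beta X^2+\zeta^2)dt=2\int_0^Te^{\beta t}X\,dV-2\int_0^Te^{\beta t}X\zeta\,dB .
\]
The last integral has mean zero, because $\sup_t|X(t)|\,(\int_0^T\zeta^2dt)^{1/2}$ is integrable. Take expectations. \fproof

\section{Existence and uniqueness for the reflected equation}

A \emph{solution} is a triple $(Y,Z,K)\in\mathcal S^2\times L^2\times\Xi$ which satisfies \eqref{eq} almost surely. Our assumptions are as follows.

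\begin{itemize}
\item The driver $F:[0,T]\times\Omega\times\R^2\times\mathbb L^2\times\mathbb L^2\times\cM_{0,\delta}\to\R$ is progressively measurable, and there are constants $c,C>0$ such that
\item[(A1)] $|F(t,0,0,0,0,\cL(0,0))|\le c$,
\item[(A2)] for all values of the arguments,
\begin{align*}
&|F(t,y,z,\bar y,\bar z,\bar m)-F(t,y',z',\bar y',\bar z',\bar m')|^2\\
&\quad\le C\big(|y-y'|^2+|z-z'|^2+\|\bar y-\bar y'\|_{\mathbb L^2}^2+\|\bar z-\bar z'\|_{\mathbb L^2}^2+\|\bar m-\bar m'\|_{\cM_{0,\delta}}^2\big).
\end{align*}
\item The barrier and the terminal value satisfy
\item[(A3)] $S\in\mathcal S^2$ is nondecreasing,
\item[(A4)] $R\in L^2(\Omega,\cF_T)$ and $R\ge S(T)$.
\end{itemize}

Conditions (A1)--(A3) are assumptions (i)--(iii) of \cite{ABOP}. The two remaining assumptions there repeat the definition of a solution. What they require of the data is $R\ge S(T)$, without which no solution exists.

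For $U=(y,z)\in L^2\times L^2$, extended by $(R,0)$ after time $T$, write
\[
\bF(U)(t)=F\big(t,y(t),z(t),\E[y^t|\cF_t],\E[z^t|\cF_t],\cL(y^t,z^t)\big).
\]
We take progressive versions of the conditional expectations, namely the optional projections of their coordinates in an orthonormal basis of $\mathbb L^2$.

\begin{theorem}[Existence and uniqueness]\label{main}
Assume (A1)--(A4). Then \eqref{eq} has exactly one solution $(Y,Z,K)\in\mathcal S^2\times L^2\times\Xi$. Moreover, $K(t)=\int_0^tk(s)ds$ for some $k\in L^2$ with $0\le k\le\bF(Y,Z)^-$.
\end{theorem}

The advanced and mean-field terms enter the proof only through the next estimate.

\begin{lemma}\label{lip}
The map $\bF$ sends $L^2\times L^2$ into $L^2$. With $\Lambda=C(1+(1+\pi)\delta)$,
\[
\|\bF(U)-\bF(U')\|_\beta^2\le\Lambda\|U-U'\|_\beta^2\quad\text{for all }\beta\ge0.
\]
\end{lemma}

\dproof Put $v(t)=\E[|U(t)-U'(t)|^2]$, which vanishes for $t>T$. By (A2), Jensen's inequality and Lemma \ref{law}, for a.e.\ $t$,
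\[
\E[|\bF(U)(t)-\bF(U')(t)|^2]\le C\Big(v(t)+(1+\pi)\int_0^\delta v(t+r)dr\Big).
\]
Multiply by $e^{\beta t}$, integrate, and use $\int_0^Te^{\beta t}v(t+r)dt\le\int_0^Te^{\beta t}v(t)dt$. The same comparison, between $U$ and the process that vanishes on all of $[0,T+\delta]$, shows with (A1) that $\bF(U)\in L^2$. \fproof

For $f\in L^2$, let $(\mathrm E_f)$ denote the system \eqref{eq} with the integrand $F(s,\dots)$ replaced by $f(s)$. The following proposition is the heart of the proof.

\begin{proposition}\label{given}
Assume (A3) and (A4). For every $f\in L^2$, the system $(\mathrm E_f)$ has a solution with $K(t)=\int_0^tk(s)ds$, where $k\in L^2$ and $0\le k\le f^-$.
\end{proposition}

\dproof For $k\in L^2$, put
\[
Y[k](t)=\E\Big[R+\int_t^T(f+k)ds\,\Big|\,\cF_t\Big].
\]
By martingale representation and Doob's inequality, $Y[k]$ has a continuous version in $\mathcal S^2$, and it satisfies $(i)$ with $dK=k\,dt$ and some $Z\in L^2$. The map $k\mapsto Y[k]$ is affine. Applying \eqref{en} with $dV=(k-k')dt$, for $\beta=0$ and for $\beta>0$, we get
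\begin{equation}\label{two}
\langle Y[k]-Y[k'],k-k'\rangle_0\ge0,\qquad\|Y[k]-Y[k']\|_\beta\le\tfrac2\beta\|k-k'\|_\beta .
\end{equation}
Define, with inequalities holding $dt\otimes d\mathbb P$-a.e.,
\[
\mathcal A=\{k\in L^2:\ 0\le k\le f^-,\ Y[k]\ge S\},\qquad J(k)=\langle Y[k]-S,k\rangle_0 .
\]
The set $\mathcal A$ is bounded, closed and convex, and $J\ge0$ on $\mathcal A$. The functional $J$ is continuous and convex, since it is a linear term plus the quadratic form $\langle Y[k]-Y[0],k\rangle_0$, which is nonnegative by \eqref{two}.

We claim that $\mathcal A$ is nonempty and that $\inf_{\mathcal A}J=0$. Fix $n\ge1$. By \eqref{two}, the map $k\mapsto(n(S-Y[k])-f)^+$ is a contraction of $L^2$ for $\beta=4n$. Let $k_n$ be its fixed point and put $Y_n=Y[k_n]$, so that
\begin{equation}\label{kn}
k_n=\big(n(S-Y_n)-f\big)^+ .
\end{equation}
In particular, $nY_n+f+k_n\ge nS$. The product rule for $e^{-ns}Y_n(s)$ gives
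\[
Y_n(t)=\E\Big[e^{-n(T-t)}R+\int_t^Te^{-n(s-t)}(nY_n+f+k_n)(s)ds\,\Big|\,\cF_t\Big]\ge S(t).
\]
The inequality holds because $R\ge S(s)\ge S(t)$ for $s\in[t,T]$, and $e^{-n(T-t)}+\int_t^Tne^{-n(s-t)}ds=1$.

Where $k_n>0$, equation \eqref{kn} reads
\[
k_n+n(Y_n-S)=-f .
\]
Both terms on the left are nonnegative, so each is at most $f^-$. Hence $k_n\in\mathcal A$ and $J(k_n)\le\|f\|_0^2/n$, which proves the claim.

By (M), there is $k\in\mathcal A$ with $J(k)=0$. This is $(iii)$ for the continuous process $K(t)=\int_0^tk\,ds$. Condition $(ii)$ holds for all $t<T$ by right-continuity, and at $T$ by (A4). \fproof

\noindent{Proof of Theorem \ref{main}.}\quad
In any solution of $(\mathrm E_f)$, the process $K$ is continuous. Indeed, if $\Delta K(t)>0$, then $(iii)$ gives $Y(t)<Y(t^-)=S(t^-)\le S(t)$, contrary to $(ii)$. Also, $K(T)$ is square integrable by $(i)$.

Let $(Y_j,Z_j,K_j)$ solve $(\mathrm E_{f_j})$ for $j=1,2$, and mark differences with a tilde. By $(ii)$ and $(iii)$,
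\[
\tilde Y\,d\tilde K=-(Y_2-S)dK_1-(Y_1-S)dK_2\le0 .
\]
So \eqref{en}, with $dV=\tilde f\,dt+d\tilde K$ and $\beta=1+4\Lambda$, yields
\[
\beta\|\tilde Y\|_\beta^2+\|\tilde Z\|_\beta^2\le2\langle\tilde Y,\tilde f\rangle_\beta\le4\Lambda\|\tilde Y\|_\beta^2+\tfrac1{4\Lambda}\|\tilde f\|_\beta^2,
\]
that is,
\begin{equation}\label{stab}
\|(\tilde Y,\tilde Z)\|_\beta^2\le\tfrac1{4\Lambda}\|\tilde f\|_\beta^2 .
\end{equation}
Taking $f_1=f_2$, we see that the solution of $(\mathrm E_f)$ from Proposition \ref{given} is the only one, since $Y$ is continuous and $(i)$ determines $K$ from $(Y,Z)$. Denote its first two components by $\Gamma(f)$.

By \eqref{stab} and Lemma \ref{lip}, the map $\Gamma\circ\bF$ is a contraction of the Hilbert space $L^2\times L^2$, with constant $\frac12$. Its fixed points correspond exactly to the solutions of \eqref{eq}, so there is one and only one solution. The statement about $K$ is Proposition \ref{given} with $f=\bF(Y,Z)$. \fproof

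The proof is complete. The next two remarks concern only the distance between laws.

\begin{remark}\rm
Lemma \ref{law} is the only property of the distance that we used. Hence the theorem also holds if $F$ depends on the full law of the segment $(Y^t,Z^t)$ in $\mathbb L^2\times\mathbb L^2$, and (A2) is stated with the $2$-Wasserstein distance. One replaces $\pi$ by $1$ in Lemma \ref{lip}.
\end{remark}

\begin{remark}\label{weight}\rm
With the weight $(1+|u|)^{-2}$ in \eqref{norm}, Dirac masses on $\R^2$ have infinite norm, so $\cL(0,0)\notin\cM_{0,\delta}$ and (A1) has no meaning. If we repair this by allowing infinite distances between probability measures, uniqueness fails.

To see this, let $\varphi(x)=|x|^{2/3}\chi(x)$, where $\chi\in C_c^\infty(\R^2)$ equals $1$ on the unit disc. Then $\varphi$ is continuous, has compact support and lies in $H^1(\R^2)$. By Fourier inversion and the Cauchy--Schwarz inequality, applied to mollifications of $\varphi$, the map $\mu\mapsto\int\varphi\,d\mu$ is Lipschitz for this weight. Take $T=\delta=1$, $R=0$, $S=0$ and
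\[
F(\bar m)=\int_0^1\Big(\int_{\R^2}\varphi\,d\bar m(r)\Big)dr .
\]
Then (A1)--(A4) hold. For deterministic $0\le Y\le1$ and $Z=K=0$, the system \eqref{eq} reduces to $Y''=Y^{2/3}$ with $Y(1)=Y'(1)=0$. Both $Y=0$ and $Y(t)=(1-t)^6/30^3$ are solutions.
\end{remark}

\section{The associated optimal stopping problem}

The representation below goes back to El Karoui \textit{et al} \cite{EKPPQ}; compare \cite[Section 4]{ABOP}. Let $\mathcal T_{[t,T]}$ be the set of $\mathbb F$-stopping times with values in $[t,T]$.

\begin{corollary}
Assume (A1)--(A4), let $(Y,Z,K)$ solve \eqref{eq}, and put $f=\bF(Y,Z)$. Then, for $t\in[0,T]$,
\[
Y(t)=\operatorname*{ess\,sup}_{\tau\in\mathcal T_{[t,T]}}\E\Big[\int_t^\tau f(s)ds+S(\tau)\mathbf 1_{\tau<T}+R\mathbf 1_{\tau=T}\,\Big|\,\cF_t\Big],
\]
and the supremum is attained at $\hat\tau_t=\inf\{s\in[t,T]:Y(s)=S(s)\}\wedge T$.
\end{corollary}

\dproof For $\tau\in\mathcal T_{[t,T]}$, equation $(i)$ gives
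\[
Y(t)=\E\Big[\int_t^\tau f(s)ds+Y(\tau)+K(\tau)-K(t)\,\Big|\,\cF_t\Big].
\]
We have $K(\tau)\ge K(t)$ and $Y(\tau)\ge S(\tau)\mathbf 1_{\tau<T}+R\mathbf 1_{\tau=T}$. For $\tau=\hat\tau_t$, the first inequality is an equality by $(iii)$ and the continuity of $K$. The second is an equality by the right-continuity of $Y-S$. \fproof

\end{document}
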